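# Testing for conditional independence in binary index models with arbitrary links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an index structure, without any regularity of the link functions, makes it possible to test that a real variable $Z$ is irrelevant for a binary variable $Y$ given a vector $X$. Each of $Y$ and $Z$ depends on $X$ through its own unknown index and an arbitrary measurable link, and the unknown density of $X$ has bounded variation. We determine exactly the alternatives against which no valid test has power: they have a common index, and their conditional law is that of two stationarily coupled processes read at a lag. If the null hypothesis keeps the two indices at an angle of at least $\theta_n$, the threshold for consistency against all alternatives is $\theta_n\asymp(\log n)/n^2$. For a fixed angle, we construct an asymptotically distribution-free test that detects an expected conditional covariance at the parametric rate, in any dimension.

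## 1. Introduction

Let $Y\in\{0,1\}$, $Z\in\mathbb R$ and $X\in\mathbb R^d$, with $d\ge2$. From $n$ independent copies of $(X,Y,Z)$ we want to test whether $Y$ and $Z$ are independent given $X$. By the no-free-lunch theorem of Shah and Peters (2020), this requires restrictions on the model. Einmahl, Kojevnikov and Werker (2025) let $Y$ and $Z$ depend on $X$ through one common index $X^\top\beta$. They obtain a distribution-free test by ranking $Z$ within parallel strips. Their theorem also requires the conditional distribution function of $Z$ to be twice differentiable in the index.

How much does the index structure achieve by itself? If there is one index and it also determines the joint law of $(Y,Z)$, then nothing is gained, because the no-free-lunch theorem applies to the index. We show that the answer changes when $Y$ and $Z$ may have different indices, although the null hypothesis is then larger. There is a test of exact level at most $\alpha$, for all measurable links and all pairs of indices, that is consistent against every alternative without a common index. We classify the remaining alternatives as well. We then find the smallest angle between the indices that removes the obstruction altogether, and give a root-$n$ test for fixed angles.

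To our knowledge, existing valid tests with continuous $X$ need control of at least one of the conditional laws of $Y$ and $Z$. This can be smoothness (Song, 2009; Neykov et al., 2021; Kim et al., 2022), equicontinuity (Boeken et al., 2026), monotonicity (Hore et al., 2025), or an accurate estimate (Berrett et al., 2020; Shah and Peters, 2020). Root-$n$ inference for related functionals likewise uses Hölder regressions (Newey and Robins, 2018; McClean et al., 2024), or a rate for one regression together with smoothness of auxiliary regressions (Bonvini et al., 2024). In our model neither regression can be estimated uniformly consistently. We use a mild regularity of the law of $X$ instead, and show that it cannot simply be dropped.

Several tools are borrowed. The link between testability and weak closure goes back to Dembo and Peres (1994) and is applied to conditional independence by Boeken et al. (2026). Lemma 1 is an elementary quantitative case of compensated compactness (Tartar, 1979), and Proposition 2 uses the Young measures on patterns of Alberti and Müller (2001). The lower bounds build on the hiding construction of Shah and Peters (2020) and the collision argument of Kim et al. (2022).

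Section 2 describes the model and Section 3 states the three main results. Section 4 gives two examples. The proofs of the theorems are in Section 5.

## 2. Model setup

Fix $d\ge2$ and $L\ge1$.

**Assumption 1.** $X$ has a density $f$ with convex support $S\subset\{\|x\|\le L\}$. It satisfies $1/L\le f\le L$ on $S$ and
$$\int|f(x+y)-f(x)|\,dx\le L\|y\|,\qquad y\in\mathbb R^d.\tag{1}$$

For $L$ large enough, this covers any positive Lipschitz density on a convex body. We assume that
$$\mathbb P(Y=1\mid X)=p(X^\top\beta),\qquad \mathcal L(Z\mid X)=H(\cdot\mid X^\top\gamma),\tag{2}$$
for unit vectors $\beta,\gamma$, a Borel function $p:\mathbb R\to[0,1]$ and a Markov kernel $H$ on $\mathbb R$. All of $f,\beta,\gamma,p,H$ are unknown. The conditional dependence between $Y$ and $Z$ is unrestricted.

Let $\mathcal P(\theta)$ be the set of laws that satisfy Assumption 1 and have a representation (2) with $\sin\angle(\beta,\gamma)\ge\theta$. Let $\mathcal P_0(\theta)$ be the subset on which $Y$ and $Z$ are independent given $X$. The classes $\mathcal P=\mathcal P(0)$ and $\mathcal P_0=\mathcal P_0(0)$ place no restriction on the angle.

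Let $\xi$ be uniform on the unit ball. For a function $\varphi$ on $\mathbb R^d$ and $0<h\le1$, put $\varphi_h(x)=\mathbb E\varphi(x+h\xi)$. Given a Borel score $g:\mathbb R\to[0,1]$, write
$$G=g(Z),\qquad r(x)=p(x^\top\beta),\qquad q(x)=\int g(z)\,H(dz\mid x^\top\gamma).$$
Then $r_h$ is again a function of $x^\top\beta$, and $q_h$ is a function of $x^\top\gamma$. Both are $(C/h)$-Lipschitz. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $L$.

Smoothing can change $r$ and $q$ completely. The next lemma shows that it hardly changes the integral of their product.

**Lemma 1.** *Let $\sin\angle(\beta,\gamma)\ge\theta>0$, and let $\varphi$ be integrable and satisfy (1) with constant $M$. Then*
$$\Big|\int\varphi\,(rq-r_hq_h)\Big|\le 2Mh/\theta .$$

**Proof.** Let $\xi'$ be an independent copy of $\xi$. In the plane spanned by $\beta$ and $\gamma$, solve $y^\top\beta=h\xi^\top\beta$ and $y^\top\gamma=h\xi'^\top\gamma$. The vectors of the dual basis have length at most $1/\theta$, so $\|y\|\le2h/\theta$. Since $r(x+h\xi)q(x+h\xi')=(rq)(x+y)$, we have
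$$\int\varphi\, r_hq_h=\mathbb E\int\varphi(x-y)\,(rq)(x)\,dx .$$
Now apply (1). $\Box$

## 3. Testing with arbitrary links

We first describe the alternatives that the null hypothesis can imitate. Call $Q\in\mathcal P$ *masked* if there are orthonormal vectors $b,e$ and jointly measurable random fields $\mathsf Y(v,s)\in\{0,1\}$ and $\mathsf Z(v,s)\in\mathbb R$, $(v,s)\in\mathbb R^2$, such that
$$\mathcal L_Q(Y,Z\mid X=x)=\mathcal L\big(\mathsf Y(x^\top b,\,s+x^\top e),\ \mathsf Z(x^\top b,\,s)\big)\quad\text{for a.e. }(x,s)\in S\times\mathbb R.\tag{3}$$
Thus the index $x^\top b$ selects a pair of processes in $s$, and a second coordinate $x^\top e$ gives the lag at which they are read. The resulting law must not depend on $s$.

**Theorem 1.** *Let $\alpha\in(0,1)$.*

*(a) If $Q$ is masked, then every test $\phi_n$, for every $n$, satisfies $\mathbb E_Q\phi_n\le\sup_{P\in\mathcal P_0}\mathbb E_P\phi_n$.*

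*(b) There are tests with $\sup_{P\in\mathcal P_0}\mathbb E_P\phi_n\le\alpha$ for every $n$, such that $\mathbb E_Q\phi_n\to1$ for every $Q\in\mathcal P\setminus\mathcal P_0$ that is not masked.*

**Remark 1.** Under (3), $Q(Y=1\mid X=x)=\int_0^1\mathbb E\mathsf Y(x^\top b,s)\,ds$, so $b$ is an index for both $Y$ and $Z$. Hence every alternative without a common index is testable.

In the other direction, suppose that $\mathcal L_Q(Y,Z\mid X)$ depends on $X^\top b$ only. Then (3) holds with fields that are constant in $s$. The proof of (a) then works with $e=0$, so null laws with $\beta=\gamma$ suffice. The alternatives simulated by Einmahl et al. (2025) are of this type. Some restriction on the links is therefore necessary for power against them.

The null laws that imitate a masked alternative have nearly parallel indices. The next result says how nearly. Its lower bound concerns the following alternatives.

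**Assumption 2.** $\mathcal L_Q(Y,Z\mid X)=K(\cdot\mid X^\top\beta_0)$ for a unit vector $\beta_0$, where $v\mapsto K(\cdot\mid v)$ is Lipschitz on $\mathbb R$ in total variation. For some $\tau>0$, we have $\tau\le\mathbb P(Y=1\mid Z)\le1-\tau$ under every $K(\cdot\mid v)$.

**Theorem 2.** *Let $\theta_n\in(0,1]$.*

*(a) If $n^2\theta_n/\log n\to\infty$, there are tests with $\sup_{P\in\mathcal P_0(\theta_n)}\mathbb E_P\phi_n\to0$ and $\mathbb E_Q\phi_n\to1$ for every $Q\in\mathcal P\setminus\mathcal P_0$.*

*(b) If $n^2\theta_n/\log n\to0$ and $Q\in\mathcal P$ satisfies Assumption 2, then all tests satisfy*
$$\mathbb E_Q\phi_n\le\sup_{P\in\mathcal P_0(\theta_n)}\mathbb E_P\phi_n+o(1).$$

Here $n^2\theta_n$ is the order of the number of pairs of observations whose index values are within $\theta_n$ of each other. The logarithm is the cost of searching for the direction in which these pairs lie.

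The tests in Theorems 1 and 2 serve to establish existence. We now give an explicit statistic with a standard null limit. It targets $\Delta(P)=\mathbb E\operatorname{Cov}(Y,G\mid X)$ for a chosen score $g$. Write $n=m\ell$, discarding fewer than $\ell$ observations if necessary.

1. Perturb the covariates: $X_i'=X_i+h\xi_i$, with independent copies $\xi_i$ of $\xi$.
2. For a unit vector $b$, sort the observations by $X_i'^\top b$, breaking ties by $i$, and cut them into $m$ strips of $\ell$ observations. Let $\widehat\beta$ minimize the within-strip sum of squares of the $Y_i$, and let $\widehat\gamma$ minimize that of the $G_i$.
3. Give the observations independent uniform colors $\kappa_i\in\mathbb Z/3\mathbb Z$. Let $\widehat Y_i$ be the mean of the $Y_j$ of color $\kappa_i+1$ in the $\widehat\beta$-strip of $i$. Let $\widehat G_i$ be the mean of the $G_j$ of color $\kappa_i+2$ in the $\widehat\gamma$-strip of $i$. Empty means are zero.

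Define
$$R_i=(Y_i-\widehat Y_i)(G_i-\widehat G_i),\qquad \widehat\Delta_n=\frac1n\sum_iR_i,\qquad T_n=\frac{\sum_iR_i}{(\sum_iR_i^2)^{1/2}}.$$
This is the generalised covariance measure of Shah and Peters (2020). Step 2 follows the least squares idea of Ichimura (1993), and step 3 is the double cross-fitting of Newey and Robins (2018). Step 1 makes the links nearly smooth while, by Lemma 1, it nearly preserves $\Delta$.

**Theorem 3.** *Suppose that*
$$\sqrt n\,h/\theta_n\to0,\qquad (m\log n)/n\to0,\qquad (mh)^{1+1/d}/\sqrt n\to\infty.\tag{4}$$
*Then $\widehat\Delta_n-\Delta(P)=O_{\mathbb P}(n^{-1/2})$ uniformly over $\mathcal P(\theta_n)$. For every $\sigma>0$,*
$$T_n\stackrel{d}{\to}N(0,1)$$
*uniformly over those $P\in\mathcal P_0(\theta_n)$ with $\mathbb E[\operatorname{Var}(Y\mid X)\operatorname{Var}(G\mid X)]\ge\sigma^2$. If $P_n\in\mathcal P(\theta_n)$ and $\sqrt n|\Delta(P_n)|\to\infty$, then $|T_n|\to\infty$ in probability.*

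For a fixed angle one can take $h=1/(\sqrt n\log n)$ and $\ell\sim\log^2n$, whatever $d$, $L$ and the angle are. The indices need not be identified. More generally, (4) can be met whenever $\theta_nn^{1/(2d+2)}/\log n\to\infty$. We do not determine the best rate for estimating $\Delta$ at smaller angles.

## 4. Examples

### A common index with dependence in a second direction

Let $X$ be uniform on $[-1,1]^d$, with $L$ large enough, and let $Z$ be binary. Take
$$\mathbb P(Y=1\mid X=x)=\mathbb P(Z=1\mid X=x)=p(x_1),\qquad \operatorname{Cov}(Y,Z\mid X=x)=\varepsilon\rho(x_2).$$
Here $1/4\le p\le3/4$, $|\rho|\le1$ and $0<\varepsilon\le1/16$, and neither $p$ nor $\rho$ is a.e. constant on $[-1,1]$.

*If $\rho$ agrees a.e. on $[-1,1]$ with the Fourier transform of an integrable function, this law is masked for all small $\varepsilon$. Otherwise it is masked for no $\varepsilon$.*

In the first case, $\rho(t)=A\,\mathbb E\cos(\Lambda t+\Psi)$ for a constant $A>0$ and a random pair $(\Lambda,\Psi)$. Suppose that $\eta=\sqrt{2A\varepsilon}\le1/4$. With further independent uniform variables $U_0,U_1,U_2$, the fields
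$$\mathsf Y(v,s)=I\{U_1\le p(v)+\eta\cos(\Lambda s+\Psi+2\pi U_0)\},\qquad \mathsf Z(v,s)=I\{U_2\le p(v)+\eta\cos(\Lambda s+2\pi U_0)\}$$
satisfy (3).

Conversely, suppose that (3) holds. As $p$ and $\rho$ are not constant, $b$ and $e$ are the first two coordinate vectors, up to sign. Fix a typical $v$, and let $\widetilde Y$ and $\widetilde Z$ be the centered fields at $v$, set to zero outside $[-1,2]$ and $[0,1]$, respectively. Then
$$\varepsilon\rho(\pm t)=\mathbb E\int\widetilde Y(s+t)\widetilde Z(s)\,ds\quad\text{for a.e. }|t|\le1.$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, the right side is the Fourier transform of an integrable function.

So $\rho(t)=\operatorname{sign}t$ is testable for every $\varepsilon$, whereas $\rho(t)=t$ is untestable for small $\varepsilon$.

### A design without bounded variation

Without (1), even known orthogonal indices do not help. Cut $[0,1]$ into $N$ equal intervals. On each, let $a_1$ equal an independent fair sign on the left half and its negative on the right half. Let $a_2$ be an independent copy of $a_1$. Consider the null laws with
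$$f(x)=1+\tfrac12a_1(x_1)a_2(x_2)\ \text{ on }[0,1]^d,\qquad 2Y-1=a_1(x_1),\qquad Z=a_2(x_2).$$
If no two observations share an interval in either coordinate, the averaged likelihood is $\prod_i\frac14\{1+\frac12(2y_i-1)z_i\}$. This is the likelihood of an alternative in which $X$ is independent of $(Y,Z)$ and $\operatorname{corr}(Y,Z)=1/2$. The total variation distance is at most $n^2/N$. Letting $N\to\infty$ shows that power cannot exceed size.

## 5. Proofs

We establish five propositions and one lemma, and then deduce the theorems. We repeatedly use that one- and two-dimensional orthogonal projections of $X$ have densities bounded by $C$.

**Proposition 1.** *If $Q$ is masked, then, for every $n$, $Q^n$ is a limit in total variation of mixtures of laws $P^n$ with $P\in\mathcal P_0$.*

**Proof.** Fix $M\ge1$ and $\delta\in(0,1)$. Cut $\mathbb R$ into blocks $[kM\delta,(k+1)M\delta)$. Attach to block $k$ an independent copy $(\mathsf Y_k,\mathsf Z_k)$ of the fields in (3), and let $U$ be an independent uniform variable on $[0,1]$. For $v$ in block $k$, put
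$$s(v)=v/\delta-kM+U,\qquad y(v)=\mathsf Y_k(v,s(v)),\qquad z(v)=\mathsf Z_k(v,s(v)).$$
For each realization, keep the $Q$-law of $X$ and set $Y=y(X^\top(b+\delta e))$ and $Z=z(X^\top b)$. This defines a law in $\mathcal P_0$.

Draw a sample from the mixture. Write $V_i=X_i^\top b$ and $t_i=X_i^\top e$, and let $k_i$ be the block of $V_i$. Outside an event of probability at most
$$Cn^2M\delta+Cn(1/M+\delta),$$
the $k_i$ are distinct and each $V_i+\delta t_i$ lies in block $k_i$. This event depends on the covariates only. Outside it,
$$(Y_i,Z_i)=\big(\mathsf Y_{k_i}(V_i+\delta t_i,\ s(V_i)+t_i),\ \mathsf Z_{k_i}(V_i,s(V_i))\big).$$
Replace the argument $V_i+\delta t_i$ by $V_i$. By (3), the modified pairs are independent with laws $\mathcal L_Q(Y,Z\mid X_i)$, given $U$ and the covariates.

Given $X_i$, the variable $s(V_i)+t_i$ has a density bounded by one. Hence the replacement changes some $Y_i$ with probability at most
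$$Cn\sup_{|t|\le L\delta}\mathbb E\int_{-L}^{L}\int_{-L}^{M+L+1}|\mathsf Y(v+t,s)-\mathsf Y(v,s)|\,ds\,dv.$$
This tends to zero with $\delta$, by continuity of translation in $L^1$ and dominated convergence. Let $\delta\to0$ and then $M\to\infty$. $\Box$

**Proposition 2.** *If $P_k\in\mathcal P_0$ converges weakly to $Q\in\mathcal P$, then $Q$ belongs to $\mathcal P_0$ or is masked.*

**Proof.** We pass to subsequences without changing notation. Weak convergence gives $(f_k)_h\to f_h$ pointwise, hence in $L^1$. By (1), it follows that $f_k\to f$ in $L^1$. Changing the sign of $\beta_k$ if necessary, we may assume that $\beta_k^\top\gamma_k\ge0$, $\beta_k\to\beta$ and $\gamma_k\to\gamma$.

*Case 1: $\beta\ne\gamma$.* The sines of the angles are then eventually bounded away from zero. Fix a continuous score $g$. Along a subsequence, $r_k$ and $q_k$ have weak-* limits $r$ and $q$ in $L^\infty(\mathbb R^d)$. These are versions of $\mathbb E_Q(Y\mid X)$ and $\mathbb E_Q(G\mid X)$. Moreover, $(r_k)_h\to r_h$ and $(q_k)_h\to q_h$ pointwise.

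For bounded Lipschitz $\phi$, apply Lemma 1 with $\varphi=\phi f_k$ and let $k\to\infty$. This gives
$$\mathbb E_Q[\phi(X)YG]=\int\phi f\,r_hq_h+O(h).$$
Letting $h\to0$ yields $\operatorname{Cov}_Q(Y,G\mid X)=0$. Since $g$ is arbitrary, $Q\in\mathcal P_0$.

*Case 2: $\beta=\gamma=:b$.* The map $\beta'\mapsto p_k(x^\top\beta')$ is continuous from the sphere to $L^1(f_k)$, as one sees by approximating $p_k$ by continuous functions. We may therefore tilt $\beta_k$ slightly and assume that $\beta_k\ne\gamma_k$. After rescaling the argument of $p_k$, we have
$$r_k(x)=p_k(x^\top\gamma_k+\delta_kx^\top e_k),$$
where $0<\delta_k\to0$ and the unit vectors $e_k\perp\gamma_k$ converge to some $e\perp b$.

Let $\Omega$ be the set of pairs $\omega=(\pi,\Gamma)$, identified when equal a.e. Here $\pi:\mathbb R\to[0,1]$ is measurable and $\Gamma$ is a Markov kernel from $\mathbb R$ to $\overline{\mathbb R}=[-\infty,\infty]$. Write $\Gamma g(s)=\int g(z)\Gamma(dz\mid s)$. Give $\Omega$ the topology of weak-* convergence in $L^\infty(\mathbb R)$ of $\pi$ and of all $\Gamma g$, $g\in C(\overline{\mathbb R})$. This is the usual compact metrizable space of Young measures. Limits of averages over $[s,s+1/N]$ give representatives that are jointly measurable in $(\omega,s)$.

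Consider the magnified links
$$\omega_k(v)=\big(s\mapsto p_k(v+\delta_ks),\ s\mapsto H_k(\cdot\mid v+\delta_ks)\big)\in\Omega .$$
Along a subsequence, the images of Lebesgue measure under $v\mapsto(v,\omega_k(v))$ converge vaguely on $\mathbb R\times\Omega$. As $\Omega$ is compact, the limit has the form $dv\,\nu_v(d\omega)$ with probability measures $\nu_v$.

Take $\psi\in C_c(\mathbb R^d)$, $g\in C(\overline{\mathbb R})$, a probability density $\chi\in C_c(\mathbb R)$, and $j\in\{0,1\}$, with $0^0=1$. Let $\psi_k(v,t)$ be the marginal of $\psi$ in the coordinates $(x^\top\gamma_k,x^\top e_k)$. It converges uniformly to the marginal $\psi_\infty$ in the coordinates $(x^\top b,x^\top e)$. Put
$$I_k=\int\psi(x)\,r_k(x)^j\,H_kg(x^\top\gamma_k)\,dx=\iint\psi_k(v,t)\,p_k(v+\delta_kt)^j\,H_kg(v)\,dt\,dv .$$
Substitute $v+\delta_ks$ for $v$ and integrate against $\chi(s)\,ds$. This gives $I_k=\int F(v,\omega_k(v))\,dv+o(1)$, where
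$$F(v,\omega)=\iint\chi(s)\,\psi_\infty(v,u-s)\,\pi(u)^j\,\Gamma g(s)\,du\,ds .$$
The kernel $\chi(s)\psi_\infty(v,u-s)$ is continuous in $v$ as an element of $L^1(du\,ds)$. In that space it can be approximated by finite sums of products of a function of $u$ and a function of $s$. Hence $F$ is continuous, and it has compact support. Therefore
$$I_k\to\iint\psi(x)\chi(s)\,\Xi(x,s)\,ds\,dx,\qquad \Xi(x,s)=\int\pi(s+x^\top e)^j\,\Gamma g(s)\,\nu_{x^\top b}(d\omega).$$

Both sides are bounded by $\|\psi\|_1\|g\|_\infty$, so the convergence extends to $\psi=\phi f$ with $\phi$ bounded and continuous. For this $\psi$, conditional independence under $P_k$ gives
$$I_k=\mathbb E_{P_k}[\phi(X)Y^jg(Z)]+o(1)\to\mathbb E_Q[\phi(X)Y^jg(Z)].$$
As $\phi$ and $\chi$ are arbitrary, $\Xi(x,s)=\mathbb E_Q(Y^jg(Z)\mid X=x)$ for a.e. $(x,s)\in S\times\mathbb R$. This holds simultaneously for both $j$ and a countable dense set of $g$.

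Finally, realize $\nu_v$ as the law of a measurable function $(\pi,\Gamma)$ of $(v,U_0)$, where $U_0,U_1,U_2$ are independent uniform variables. Let $\mathsf Y(v,s)=I\{U_1\le\pi(s)\}$, and let $\mathsf Z(v,s)$ be the $U_2$-quantile of $\Gamma(\cdot\mid s)$. Infinite values have probability zero for almost all relevant $(v,s)$, and we replace them by zero. These fields satisfy (3). $\Box$

The next two propositions give the two sides of the threshold.

**Proposition 3.** *Fix a score $g$ and an orthant $O=\{x\le t\}$, and put $\varphi=fI_O$. If $h\to0$ and $n^2h/\log n\to\infty$, then $\int\varphi\,r_hq_h$ can be estimated with error $o_{\mathbb P}(1)$, uniformly over $\mathcal P$.*

**Proof.** Choose $w$ with $w=o(h)$, $w\le n^{-3/2}$ and $n^2w/\log n\to\infty$. Fix $\varepsilon\in(0,1)$.

The function $\varphi$ satisfies (1) with constant $C$. A histogram of the first half of the sample, on cubes of side $n^{-1/(2d)}$ and truncated at $L$, therefore gives $0\le\widetilde\varphi\le L$ with $\|\widetilde\varphi-\varphi\|_1=o_{\mathbb P}(1)$. On the ball of radius $L+3$, define
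$$\mu=\widetilde\varphi+\varepsilon,\qquad u_1=(\varphi r)_h/\mu,\qquad u_2=(\varphi q)_h/\mu .$$
We work in $L^2(\mu\,dx)$ on this ball. Since $\|(\varphi r)_h-\varphi r_h\|_1\le Ch$,
$$\|u_1-r_h\|_\mu^2\le\frac2\varepsilon\int\{(\varphi r)_h-\widetilde\varphi r_h\}^2+C\varepsilon=C\varepsilon+o_{\mathbb P}(1).$$
The same bound holds for $u_2-q_h$. Thus, with probability tending to one,
$$\|u_1-r_h\|_\mu\le C\sqrt\varepsilon,\qquad \|u_1\|_\mu+\|u_2\|_\mu\le C,\qquad \Big|\langle u_1,u_2\rangle_\mu-\int\varphi\,r_hq_h\Big|\le C\sqrt\varepsilon.\tag{5}$$
We condition on a first half for which (5) holds.

Let $\mathcal N$ be a $w$-net of the unit sphere with at most $n^{2d}$ points. For $b\in\mathcal N$, let $\Pi_b$ be the orthogonal projection on the functions that are constant on the strips $A_{b,k}=\{kw\le x^\top b<(k+1)w\}$. If $\|b-\beta\|\le w$, then $r_h$ varies by at most $Cw/h$ on each strip within the ball. Hence, for large $n$,
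$$\min_{b\in\mathcal N}\|u_1-\Pi_bu_1\|_\mu\le C\sqrt\varepsilon.\tag{6}$$

From the second half of the sample take a Poisson number of observations, with mean $\lambda=n/4$. Enough observations are available with probability tending to one. Keep those with $X_i\in O$, put $X_i'=X_i+h\xi_i$, and define
$$S_2(b)=\sum_k\frac{\sum_{i\ne j}Y_iG_j\,I\{X_i',X_j'\in A_{b,k}\}}{\lambda^2\int_{A_{b,k}}\mu}.$$
The sum runs over the strips that meet the ball of radius $L+1$. Define $S_1(b)$ in the same way, with $Y_j$ in place of $G_j$. Then
$$\mathbb ES_1(b)=\|\Pi_bu_1\|_\mu^2,\qquad \mathbb ES_2(b)=\langle\Pi_bu_1,u_2\rangle_\mu .$$

For each $b$, the terms are independent and there are at most $C/w$ of them. Each strip has $\mu$-mass at least $c\varepsilon w$. It contains a Poisson number of points with mean at most $Cnw\le Cn^{-1/2}$.

Delete the terms whose strip contains more than $M=4d+6$ points. The probability that this affects any $b\in\mathcal N$ is at most $Cn^{2d+2-(M+1)/2}\to0$. It changes each expectation by at most
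$$C_\varepsilon w^{-1}(nw)^{M+1}/(n^2w)=C_\varepsilon(nw)^{M-1}\to0.$$
The remaining terms lie in $[0,B]$, where $B=C_\varepsilon/(n^2w)=o(1/\log n)$. Their means sum to at most $C$, so their variances sum to at most $CB$. Bernstein's inequality bounds the probability of a deviation $x\in(0,1)$ by $2\exp(-cx^2/B)$. Hence $S_1$ and $S_2$ are within $o_{\mathbb P}(1)$ of their means, uniformly on $\mathcal N$.

Let $\widehat b$ maximize $S_1$. By (6) and Pythagoras' theorem, $\|u_1-\Pi_{\widehat b}u_1\|_\mu^2\le C\varepsilon+o_{\mathbb P}(1)$. By (5), $S_2(\widehat b)$ is within $C\sqrt\varepsilon+o_{\mathbb P}(1)$ of $\int\varphi\,r_hq_h$. All bounds are uniform over $\mathcal P$, so we may let $\varepsilon$ tend to zero slowly. $\Box$

**Proposition 4.** *Under the conditions of Theorem 2(b), some mixture of laws $P^n$ with $P\in\mathcal P_0(\theta_n)$ is at total variation distance $o(1)$ from $Q^n$.*

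**Proof.** In this proof, constants may depend on $Q$. Under $K(\cdot\mid v)$, let $p(v)$ be the mean of $Y$, $H(\cdot\mid v)$ the law of $Z$, and $H_y(\cdot\mid v)$ the law of $Z$ given $Y=y$. All are Lipschitz in $v$. We have $\tau\le p\le1-\tau$ and $\tau H\le H_y\le H/\tau$.

Choose $a>0$ so small that $\varrho=e^{-2a}(1-e^{-1/a})\ge1-\tau$. Then
$$H_y^*=\{H_y-(1-\varrho)H\}/\varrho$$
is a Lipschitz Markov kernel.

Put $\theta=\max(\theta_n,n^{-2})$ and $\lambda=n^2\theta=o(\log n)$. For $1\le j\le J=\lfloor n^{1/8}\rfloor$, take $\beta_j$ at angle $jn^{-3/2}$ from $\beta_0$ along a fixed great circle. Take $\gamma_j$ at an acute angle with sine $\theta$ from $\beta_j$. Put $\delta=2L\theta$ and $R=(2+a^{-2})\delta$. Then $V=X^\top\beta_j$ and $W=X^\top\gamma_j$ satisfy $|V-W|\le\delta$.

Let $\Phi$ be a Poisson process on $\mathbb R$ with intensity $a/\delta$ and independent uniform marks. Given $\Phi$, define $P_{j,\Phi}\in\mathcal P_0(\theta_n)$ by keeping the $Q$-law of $X$ and drawing $Y$ and $Z$ independently given $X$, as follows.

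- If $(V-R,V]$ contains a point of $\Phi$, let $U$ be the mark of the last one and put $Y=I\{U\le p(V)\}$. Otherwise draw $Y$ with mean $p(V)$.
- If $(W-R+\delta,W-\delta]$ contains a point and $(W-\delta,W+\delta]$ contains none, let $U'$ be the mark of the last point in the first interval. Draw $Z$ from $H_y^*(\cdot\mid W)$, where $y=I\{U'\le p(W)\}$. Otherwise draw $Z$ from $H(\cdot\mid W)$.

The event in the second rule has probability $\varrho$ and is independent of the marks. On this event, $U=U'$.

Let $M_j$ be the average of $P_{j,\Phi}^n$ over $\Phi$. Define $\widetilde M_j$ in the same way, but evaluate $p$, $H$ and $H^*_y$ at $X^\top\beta_0$, leaving the intervals unchanged. The marks are uniform and the kernels are Lipschitz. Coupling observation by observation therefore gives
$$\|M_j-\widetilde M_j\|_{TV}\le Cn(Jn^{-3/2}+\theta)\to0 .$$

Now condition on the covariates. Since $\varrho H_y^*+(1-\varrho)H=H_y$, each pair $(Y_i,Z_i)$ has exactly the law $K(\cdot\mid X_i^\top\beta_0)$ under $\widetilde M_j$. Let
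$$\mathcal I_j=\{i:\ |(X_i-X_{i'})^\top\beta_j|\le2R\text{ for some }i'\ne i\}.$$
Observation $i$ uses $\Phi$ only within distance $R$ of $X_i^\top\beta_j$. So the pairs outside $\mathcal I_j$ are independent of each other and of the pairs in $\mathcal I_j$.

Given $\Phi$ as well, all pairs are independent. Each then has a law bounded by $C_0K(\cdot\mid X_i^\top\beta_0)$, with $C_0=1/(\tau^3\varrho)$. Consequently, the conditional likelihood ratio $\Lambda_j=d\widetilde M_j/dQ^n$ depends only on the pairs in $\mathcal I_j$, has mean one, and is at most $C_0^{|\mathcal I_j|}$.

We have $\mathbb E|\mathcal I_j|\le C\lambda$. Thus the fraction $F_n$ of indices $j$ with $|\mathcal I_j|>\sqrt{\lambda\log n}$ satisfies $\mathbb EF_n\to0$.

For $j\ne j'$, the density of $(X^\top\beta_j,X^\top\beta_{j'})$ is at most $Cn^{3/2}$. An element of $\mathcal I_j\cap\mathcal I_{j'}$ has either two distinct neighbors, or one neighbor in both directions. Hence
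$$\mathbb P(\mathcal I_j\cap\mathcal I_{j'}\ne\emptyset)\le Cn^3R^2+Cn^2R^2n^{3/2}\le Cn^{-1/2}\log^2n .$$
As $J^2\le n^{1/4}$, all the $\mathcal I_j$ are disjoint with probability tending to one. On that event the $\Lambda_j$ are conditionally independent under $Q^n$, so
$$\mathbb E_Q\Big(\Big|\frac1J\sum_j\Lambda_j-1\Big|\ \Big|\ X_1,\dots,X_n\Big)\le2F_n+\Big(C_0^{\sqrt{\lambda\log n}}\big/J\Big)^{1/2}.$$
The last term tends to zero because $\lambda=o(\log n)$. Thus $J^{-1}\sum_jM_j$ is the required mixture. $\Box$

We turn to the statistic $T_n$. Assume (4), so that $\ell/\log n\to\infty$ and $h=o(n^{-1/2})$. All stochastic orders below are uniform over $\mathcal P(\theta_n)$. Put
$$Y_i^\circ=\mathbb E(Y_i\mid X_i'),\qquad G_i^\circ=\mathbb E(G_i\mid X_i'),\qquad \epsilon_i=Y_i-Y_i^\circ,\qquad \eta_i=G_i-G_i^\circ .$$
Symbols without the subscript denote vectors in $\mathbb R^n$. From now on, $\Pi_b$ is the $n\times n$ matrix that averages within the $m$ strips in direction $b$.

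**Lemma 2.** *We have $\mathbb E\epsilon_1\eta_1=\Delta(P)+o(n^{-1/2})$. Moreover, $\|(I-\Pi_\beta)Y^\circ\|^2$ and $\|(I-\Pi_\gamma)G^\circ\|^2$ are $o_{\mathbb P}(\sqrt n)$.*

**Proof.** The density of $X_1'$ is $f_h$, and $Y_1^\circ=((fr)_h/f_h)(X_1')$. Also,
$$(fr)_h(x)-f_h(x)r_h(x)=\mathbb E\big[\{f(x+h\xi)-f(x+h\xi')\}\,r(x+h\xi)\big].$$
So (1) gives
$$\mathbb E|Y_1^\circ-r_h(X_1')|\le2Lh,\tag{7}$$
and likewise for $G$. Together with $\|f_h-f\|_1\le Lh$ and Lemma 1, this yields $|\mathbb EY_1^\circ G_1^\circ-\int frq|\le7Lh/\theta_n$. This proves the first claim.

Let $w_k$ be the length of the range of the $X_i'^\top\beta$ in strip $k$, so that $\sum_kw_k\le C$. By (7) and the Lipschitz property of $r_h$,
$$\|(I-\Pi_\beta)Y^\circ\|^2\le O_{\mathbb P}(nh)+C\ell\sum_k\min(1,w_k/h)^2.\tag{8}$$

Let $[v_-,v_+]$ be the projection of $S$ on $\beta$. Put $\delta=(mh)^{-1/d}$, so that $\delta\to0$ and eventually $\delta\ge h$. The volume of $S$ is at least $1/L$. Hence $v_+-v_-\ge c$, and some section of $S$ orthogonal to $\beta$ has volume at least $c$. Join this section by cones to points of $S$ that project on $v_-$ and $v_+$. This shows that the density of $X_1'^\top\beta$ is at least $c\delta^{d-1}$ on $[v_-+2\delta,v_+-2\delta]$.

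Cut this interval into pieces with lengths between $t$ and $2t$, where $t=2/(cm\delta^{d-1})=2h\delta/c$. Each piece has probability at least $2/m$. By Chernoff's bound, every piece contains more than $\ell$ observations, except with probability at most $me^{-\ell/4}\to0$.

On that event, the range of a strip cannot contain a whole piece. Hence $w_k\le4t+w_k'$, where the lengths $w_k'$ outside the interval sum to at most $6\delta$. The last term of (8) is then at most
$$C\ell\sum_k\Big(\frac{4tw_k}{h^2}+\frac{w_k'}h\Big)\le\frac{C\ell\delta}h=Cn(mh)^{-1-1/d}=o(\sqrt n).$$
The argument for $G$ is the same. $\Box$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $\zeta$ has independent centered coordinates bounded by one and $N$ is a fixed matrix, then, for every $x>0$,
$$\mathbb P\big\{|\zeta^\top N\zeta-\mathbb E\zeta^\top N\zeta|>C(\|N\|_F\sqrt x+\|N\|_{op}\,x)\big\}\le2e^{-x}.\tag{9}$$

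**Proposition 5.** *We have $\sum_iR_i=\sum_i\epsilon_i\eta_i+o_{\mathbb P}(\sqrt n)$ and $\sum_iR_i^2=\sum_i\epsilon_i^2\eta_i^2+o_{\mathbb P}(n)$.*

**Proof.** The strips in direction $b$ are determined by the signs of fewer than $n^2$ linear forms in $b$. So there are at most $Cn^{2d}$ partitions. Since $\ell/\log n\to\infty$, Hoeffding's inequality shows that, with probability tending to one, every strip of every partition contains at least $\ell/4$ observations of each color.

Condition on the $X_i'$ and on such a coloring. The pairs $(\epsilon_i,\eta_i)$ are then independent and centered. We apply Hoeffding's inequality to linear forms, and (9) with $x=C\log n$ to quadratic forms. By a union bound, the resulting estimates hold simultaneously for all pairs of partitions.

Put $D_b=\|(I-\Pi_b)Y^\circ\|$. The least squares criterion is
$$\|(I-\Pi_b)Y\|^2=D_b^2+2\epsilon^\top(I-\Pi_b)Y^\circ+\|\epsilon\|^2-\epsilon^\top\Pi_b\epsilon .$$
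The diagonal of $\Pi_b$ is constant, so the mean of the last term does not depend on $b$. Also, $\|\Pi_b\|_F^2=m$. Comparing $\widehat\beta$ with $\beta$ gives, with probability tending to one,
$$D_{\widehat\beta}^2\le D_\beta^2+C(D_{\widehat\beta}+D_\beta)\sqrt{\log n}+C(\sqrt{m\log n}+\log n).$$
By Lemma 2 and (4), $D_{\widehat\beta}=o_{\mathbb P}(n^{1/4})$. The same argument applies to $\widehat\gamma$.

Write $\widehat Y=AY$ and $\widehat G=BG$. Both matrices have nonnegative entries at most $4/\ell$, row sums one, and column sums at most four. So their operator norms are at most $2$ and their Frobenius norms are at most $2\sqrt m$. Since $(I-A)\Pi_{\widehat\beta}=(I-B)\Pi_{\widehat\gamma}=0$,
$$\|(I-A)Y^\circ\|+\|(I-B)G^\circ\|=o_{\mathbb P}(n^{1/4}).\tag{10}$$

Now expand
$$\sum_iR_i=(Y^\circ+\epsilon)^\top(I-A)^\top(I-B)(G^\circ+\eta).$$
By (10), the term without noise is $o_{\mathbb P}(\sqrt n)$, and the two linear terms are $o_{\mathbb P}(n^{1/4}\sqrt{\log n})$. What remains is $\epsilon^\top\eta+\epsilon^\top N\eta$, where $N=A^\top B-A^\top-B$. We have $\|N\|_{op}\le8$ and $\|N\|_F\le8\sqrt m$.

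By construction, $N_{ij}=0$ whenever $i$ and $j$ have the same color. Split $N$ according to the six ordered pairs of distinct colors. Each part gives a centered quadratic form in independent variables, so (9) yields
$$\epsilon^\top N\eta=O_{\mathbb P}(\sqrt{m\log n}+\log n)=o_{\mathbb P}(\sqrt n).$$
This proves the first claim.

Inequality (9) also gives $\|A\epsilon\|^2+\|B\eta\|^2=O_{\mathbb P}(m+\log n)$. With (10), it follows that $\|\widehat Y-Y^\circ\|^2+\|\widehat G-G^\circ\|^2=o_{\mathbb P}(n)$. All residuals are bounded by one, and the second claim follows. $\Box$

**Proof of Theorem 1.** Part (a) follows from Proposition 1.

For (b), take continuous functions $\psi_1,\psi_2,\dots$ with values in $[0,1]$ that determine weak convergence. Put $D(P,P')=\sum_j2^{-j}|P\psi_j-P'\psi_j|$. The empirical measure $\mathbb P_n$ satisfies $\mathbb E_PD(\mathbb P_n,P)\le n^{-1/2}$ for every $P$. Reject when
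$$\inf_{P\in\mathcal P_0}D(\mathbb P_n,P)>1/(\alpha\sqrt n).$$
Markov's inequality gives the level. If $Q\in\mathcal P\setminus\mathcal P_0$ is not masked, then $\inf_{P\in\mathcal P_0}D(Q,P)>0$ by Proposition 2. So the power tends to one. $\Box$

**Proof of Theorem 2.** Part (b) follows from Proposition 4.

For (a), choose $h=o(\theta_n)$ with $n^2h/\log n\to\infty$. Enumerate the points $(t_j,z_j)$ of $\mathbb Q^d\times\mathbb Q$, and put
$$\Delta_j(P)=\mathbb E\big[I\{X\le t_j\}\operatorname{Cov}(Y,I\{Z\le z_j\}\mid X)\big].$$
All $\Delta_j$ vanish exactly when conditional independence holds. Let $\widehat\Delta_{j,n}$ be the sample mean of $YI\{X\le t_j,Z\le z_j\}$ minus the corresponding estimator of Proposition 3. Put
$$D_n=\sum_j2^{-j}\min(1,|\widehat\Delta_{j,n}|).$$
By Proposition 3 and Lemma 1, $a_n=\sup_{P\in\mathcal P_0(\theta_n)}\mathbb E_PD_n\to0$. The test that rejects when $D_n>\sqrt{a_n}$ therefore has size tending to zero.

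For fixed $Q\in\mathcal P$, we have $r_h\to r$ and $q_h\to q$ locally in $L^1$. Hence $\widehat\Delta_{j,n}\to\Delta_j(Q)$ in probability for each $j$. If $Q\notin\mathcal P_0$, then $D_n$ has a positive limit, and the power tends to one. $\Box$

**Proof of Theorem 3.** The variables $\epsilon_i\eta_i$ are i.i.d. and bounded by one. Lemma 2 and Proposition 5 thus give $\widehat\Delta_n-\Delta(P)=O_{\mathbb P}(n^{-1/2})$. The claim on power follows from $|T_n|\ge\sqrt n|\widehat\Delta_n|$.

Under the null hypothesis, $\mathbb E\epsilon_1\eta_1=o(n^{-1/2})$. Conditioning on $(X_1,\xi_1)$ gives
$$\mathbb E\epsilon_1^2\eta_1^2\ge\mathbb E[\operatorname{Var}(Y\mid X)\operatorname{Var}(G\mid X)]\ge\sigma^2 .$$
Proposition 5, Lyapunov's theorem and the law of large numbers now yield $T_n\stackrel{d}{\to}N(0,1)$ along every sequence of such null laws. $\Box$
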